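# Online Infinitesimal Perturbation Analysis in HMMs: logarithmic overhead for large multinomial particle filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The Infinitesimal Perturbation Analysis (IPA) estimators of Coquelin, Deguest and Munos attach to each of $N$ particles the derivative of its $m$-dimensional state with respect to $d$ parameters. Updating this matrix takes $q=\min(m,d)$ Jacobian-vector products per particle and time step. We ask how many products are really needed when a gradient is wanted after every observation.

For a particle filter with multinomial resampling, the worst-case answer is $2\ln q+O(1)$ once $N/\ln(eN)\ge q^2$ and the horizon is long. We give an online algorithm that returns exactly the same estimates with at most $2\ln q+4+12q\sqrt{\ln(eN)/N}$ products per particle and step on average. This holds for every differentiable model with positive likelihoods and every observation sequence. Conversely, every exact black-box procedure needs $2\ln q-3$ products per particle and step, in the long run, on some model. The upper bound rests on a new estimate of the number of ancestors in a particle filter, which requires neither mixing nor bounded weights.

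## 1 Introduction

Let a hidden Markov model (HMM) depend on a parameter $\theta\in\mathbb R^d$. Its **state process** lives in $\mathbb R^m$, starts from a fixed point, and is simulated by
$$X_t=F(\theta,X_{t-1},U_t),$$
where the $U_t$ are independent Euclidean noises. The function $F$ may depend on $t$, so a random initial state can be absorbed into the first transition. The **observations** $y_1,y_2,\dots$ are fixed and arbitrary, and $G_t(\theta,x)$ is the likelihood of $y_t$ in state $x$. We also fix a real test function $f$.

The model is called **smooth** if $F$, $G_t$ and $f$ are continuously differentiable in $(\theta,x)$ and $G_t>0$. A prime denotes the derivative in $x$, and $\nabla$ the derivative in $\theta$.

In [CDM09], a particle filter is run on the state augmented with its derivative. This gives an estimator $I_t$ of the gradient of the filtering mean of $f$, and an estimator $J_t$ of the gradient of the log-likelihood. Both are **online**: they are available before $y_{t+1}$ arrives. Remark 1 of that paper puts their time and memory at $d$ times those of the filter.

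If only the last value $J_n$ is wanted, reverse-mode differentiation removes the factor $d$ from the running time. Recursive estimation and change detection, however, use every increment $\Delta J_t=J_t-J_{t-1}$. Is a linear factor then unavoidable?

We count **sweeps**, that is, Jacobian-vector products of $F$ at one point. A forward sweep returns $F'\dot x+\nabla F\,\dot\theta$ for chosen vectors $\dot x,\dot\theta$. A reverse sweep returns $(\lambda F',\lambda\nabla F)$ for a chosen row vector $\lambda$. Automatic differentiation performs either at a constant multiple of the cost of $F$ [GW08]. Put $q=\min(m,d)$.

Our first contribution is an **exact online algorithm** for $(I_t)$ or $(\Delta J_t)$. With multinomial resampling, in any smooth model, its expected number of sweeps per step is at most
$$N(2\ln q+4)+12\,q\sqrt{N\ln(eN)},$$
instead of $Nq$. Under a standard stability condition it is $O(N\ln(eq)+q)$ (Proposition 3). The saving comes from path degeneracy: most particles lose all their descendants before their derivative matrix is worth computing.

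Our second contribution is a **matching lower bound**. The constant $2$ cannot be improved by any exact procedure that obtains derivatives of $F$ through sweeps (Propositions 4 and 5). In the same example, with $N\ge q$ and the noise hidden inside the simulator, even a rough approximation of $(\Delta J_t)$ needs of the order of $N\ln q$ sweeps per step (Proposition 6).

The main tool is a **bound on the genealogy** under multinomial resampling. For arbitrary dynamics and positive weights, the current particles have on average at most $2N/(\ell+1)+6\sqrt{N\ln(eN)}$ ancestors $\ell$ steps back (Proposition 1).

## 2 Links with other works

The derivative recursion of [CDM09] is real-time recurrent learning [WZ89] applied to each particle. Reverse-mode versions of path-based particle gradients appear in [SW21] and, with pathwise derivatives, in [TAH+24]. They compute a gradient by a backward pass over the whole record. Cheap online methods change the estimator, by working on windows [LCL23] or by adding noise [TO18]. Score methods [PDS11, OW17] carry no derivative matrix, but need the transition density. We know of no earlier exact online computation of the IPA estimators, for general simulators, with overhead sublinear in $q$.

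Combining a forward derivative in the past with backpropagation over recent steps is an idea found in [Sch92]. There it applies to one trajectory and gives one gradient per block of steps. Our rule for switching between the two modes is the rent-or-buy rule of competitive analysis [KMRS88].

The closest work on the probabilistic side is [JMR15]. It introduces the pruned ancestry tree that we use, and bounds its expected size by $n+CN\ln N$ when the likelihood is bounded above and below. This assumption excludes linear-Gaussian models. The authors suggest that it is unnecessary and that equal weights are the worst case. Proposition 1 confirms this to first order for ancestor counts at lags $1\ll\ell\ll\sqrt{N/\ln N}$. It says nothing about the time to the common ancestor.

Coalescent limits under strong mixing are given in [KJJS24], which also explains why inherited weights make backward arguments delicate. Our proofs run forward in time and use none of these results. We borrow the idea of sample compression from learning theory [LW86]. Lemma 1 is in the spirit of the distribution-free height bounds of [Add19], and the comparison functions in Proposition 2 are classical for branching processes [Agr74].

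## 3 Genealogy of Sequential Monte Carlo methods

We view the particles as the nodes of a tree. Generation $V_0$ is a single root of weight one, and every later generation $V_t$ has $N$ nodes.

---
**Algorithm 1** Particle filter with multinomial resampling

**for** $t=1,2,\dots$, and independently for each $v\in V_t$, **do**

- **Resampling:** draw a parent $p(v)\in V_{t-1}$ according to the weights of $V_{t-1}$.
- **Sampling:** draw a noise $u_v$ and set $x_v=F(\theta,x_{p(v)},u_v)$.

The weights of $V_t$ are $w_v=G_t(x_v)/\sum_{v'\in V_t}G_t(x_{v'})$.

---

A node is **alive** at time $t$ if it belongs to $V_t$ or has a descendant there. For $\ell<t$, let $M_{t,\ell}$ be the number of nodes of $V_{t-\ell}$ alive at time $t$. It is non-increasing in $\ell$. We set $M_{t,\ell}=0$ for $\ell\ge t$.

### 3.1 Arbitrary weights

We first treat trees that do not interact. A **Poisson tree** of horizon $0$ is a single node. A Poisson tree of horizon $\ell\ge1$ is a root carrying a Poisson number, of any finite mean, of i.i.d. subtrees. Their common law may be any mixture of laws of Poisson trees of horizon $\ell-1$.

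**Lemma 1.** *Let $\mathcal T$ be a Poisson tree of horizon $\ell$, with $|\mathcal T|$ nodes, and let $S$ be the event that it reaches depth $\ell$. For every $\varepsilon>0$,*
$$\mathbb E\Big[e^{-\varepsilon|\mathcal T|}\Big(1+\tfrac{\varepsilon}{2}(\ell+1)^2\,\mathbf 1_S\Big)\Big]\le1 .$$

*Proof.* Write $W=e^{-\varepsilon|\mathcal T|}$ and $\kappa_\ell=\varepsilon(\ell+1)^2/2$. For $\ell=0$ the claim is $e^{-\varepsilon}(1+\varepsilon/2)\le1$.

For $\ell\ge1$, the subtrees form a Poisson point process with a finite intensity $\mu$. With $W$ and $S$ taken at horizon $\ell-1$, put
$$\delta=\int(1-W)\,d\mu,\qquad \sigma=\int W\mathbf 1_S\,d\mu .$$
The induction hypothesis gives $\delta\ge\kappa_{\ell-1}\sigma$. For the whole tree, the exponential formula for Poisson processes gives $\mathbb E W=e^{-\varepsilon-\delta}$ and $\mathbb E[W\mathbf 1_{S^c}]=e^{-\varepsilon-\delta-\sigma}$. Hence
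$$\mathbb E[W(1+\kappa_\ell\mathbf 1_S)]=e^{-\varepsilon-\delta}\big(1+\kappa_\ell(1-e^{-\sigma})\big)\le\exp\big(-\varepsilon+\kappa_\ell(1-e^{-\sigma})-\kappa_{\ell-1}\sigma\big).$$
The exponent is largest when $e^\sigma=(1+1/\ell)^2$, where it equals
$$-\varepsilon+\tfrac\varepsilon2\big[2\ell+1-2\ell^2\ln(1+1/\ell)\big].$$
This is at most $0$, because $\ln(1+x)\ge x-x^2/2$. $\square$

In the filter, families interact through the constraint that each generation has $N$ members. This interaction can be reduced to one threshold per generation, and each threshold can be read off a single family.

**Proposition 1.** *In Algorithm 1, for any $F$, any positive $G_t$, and all $N,t,\ell$,*
$$\mathbb E M_{t,\ell}\le\frac{2N}{\ell+1}+6\sqrt{N\ln(eN)} .$$

*Proof.* We may assume $1\le\ell<t$. Put $s=t-\ell$ and $M=M_{t,\ell}$, and condition on the run up to generation $s$.

*Thresholds.* Attach to each $j\in V_s$ an independent infinite tree $\mathcal T_j$ of candidates. Every candidate $v$ has infinitely many children, whose states are drawn with $F$ and independent noises. Their birth times form a Poisson process on $(0,\infty)$ whose rate is the likelihood of $x_v$ in its generation.

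Define $V_{s+k}$ recursively as the $N$ earliest-born children of the members of $V_{s+k-1}$. In a superposition of independent Poisson processes, successive points come from the components independently and in proportion to their rates. So this construction has the law of Algorithm 1. Let $\tau_k^*$ be the last birth time admitted in $V_{s+k}$. Almost surely there are no ties.

For $\tau\in[0,\infty)^\ell$, form $\mathcal T_j(\tau)$ by cutting $\mathcal T_j$ at depth $\ell$ and deleting, with its descendants, each candidate of depth $k$ born after $\tau_k$. For fixed $\tau$, these are independent Poisson trees of horizon $\ell$. The true family of $j$ is $\mathcal T_j(\tau^*)$.

*Compression.* A code is a sequence $\mathbf c=(j_k,n_k)_{k\le\ell}$ with $j_k\in V_s$ and $1\le n_k\le N$. There are $N^{2\ell}$ codes. A code defines thresholds recursively. Take the nodes of $\mathcal T_{j_k}$ at depth $k-1$ that are retained by $\tau_1^{\mathbf c},\dots,\tau_{k-1}^{\mathbf c}$. Then $\tau_k^{\mathbf c}$ is the $n_k$-th birth time among their children, or $0$ if there are no such nodes.

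The vector $\tau^{\mathbf c}$ depends only on the trees named in $\mathbf c$. Moreover, $\tau^*=\tau^{\mathbf c^*}$ for a random code $\mathbf c^*$: let $j_k$ be the family of the last particle admitted in $V_{s+k}$, and $n_k$ the number of members of that family in $V_{s+k}$.

Fix $\kappa>0$, put $\varepsilon=2\kappa/(\ell+1)^2$, and set
$$W_{\mathbf c}=\prod_{j\notin\{j_1,\dots,j_\ell\}}e^{-\varepsilon|\mathcal T_j(\tau^{\mathbf c})|}\Big(1+\kappa\,\mathbf 1\{\mathcal T_j(\tau^{\mathbf c})\text{ reaches depth }\ell\}\Big).$$
Conditioning on the named trees and applying Lemma 1 gives $\mathbb EW_{\mathbf c}\le1$ for each fixed code. The true families have $N(\ell+1)$ nodes in total, and at least $M-\ell$ surviving families are not named in $\mathbf c^*$. With $a=2N/(\ell+1)$, it follows that
$$e^{-\kappa a}(1+\kappa)^{M-\ell}\le W_{\mathbf c^*}\le\sum_{\mathbf c}W_{\mathbf c},\qquad\text{so}\qquad \mathbb E(1+\kappa)^{M-\ell}\le N^{2\ell}e^{\kappa a}.$$

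*Optimization.* Put $H=\ln(eN)$. Jensen's inequality and $1/\ln(1+\kappa)\le1/\kappa+1/2$ give
$$\mathbb EM\le a+\ell H+2\ell H/\kappa+\kappa a/2 .$$
The choice $\kappa=2\sqrt{\ell H/a}$ yields $\mathbb EM\le a+\ell H+2\sqrt{2NH}$.

For $\ell\le\ell_0=\lfloor\sqrt{2N/H}\rfloor$, this is at most $a+3\sqrt{2NH}$. For $\ell>\ell_0$, monotonicity gives $\mathbb EM\le\mathbb EM_{t,\ell_0}\le4\sqrt{2NH}$. Finally, $4\sqrt2<6$. $\square$

### 3.2 Stable models and equal weights

For stable models the remainder is bounded. Let $h_{k,t}(x)=\mathbb E[\prod_{i=k}^{t-1}G_i(X_i)\mid X_k=x]$, and consider the condition
$$h_{k,t}(x)\le\Gamma\,h_{k,t}(x')<\infty\quad\text{for all }1\le k\le t\text{ and all states }x,x'.\tag{S}$$
It holds when the transition densities and likelihoods are uniformly bounded above and below. It also holds when $F$ is a uniform contraction of a bounded state space and the $\ln G_t$ are uniformly Lipschitz, as one sees by driving two chains with the same noise. The next estimate has the order expected from [JMR15]. We prove it for completeness.

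**Proposition 2.** *Under (S), for $\ell<t$,*
$$\max\Big(1,\frac{N}{2\Gamma(\ell+1)}\Big)\le\mathbb EM_{t,\ell}\le\frac{12\Gamma N}{\ell+1}+8\Gamma^2 .$$

*Proof.* Put $s=t-\ell$. For $j\in V_s$, let $\iota_v$ indicate descent from $j$, and let $P_k^j$ be the share of $\sum_{v\in V_k}h_{k,t}(x_v)$ carried by the family of $j$. Write $\mathbb E_{k-1}$ for expectation given the run up to generation $k-1$. Under it, the nodes of $V_k$ are i.i.d. The variables $\bar h_v=h_{k,t}(x_v)/\mathbb E_{k-1}h_{k,t}(x_v)$ lie in $[1/\Gamma,\Gamma]$, and $\mathbb E_{k-1}[\bar h_v\iota_v]=P_{k-1}^j$.

*Upper bound.* Define
$$\varphi_\rho(P)=\frac{\rho P}{\rho P+1-P},\qquad\rho_k=\frac{N}{1+(t-k)/(6\Gamma)},\qquad\psi_k=\min\big(1,2\varphi_{\rho_k}(P_k^j)\big).$$
Note that $\rho_k\le2\rho_{k-1}$. Suppose first that $\rho_s\ge2\Gamma^2$. We claim that $(\psi_k)$ is a supermartingale.

Put $P=P_{k-1}^j$ and $\rho=\rho_k$. If $\rho_{k-1}P\ge1$, then $\psi_{k-1}=1$ and there is nothing to prove. Otherwise $\rho P\le2$. Give each $v\in V_k$ an exponential clock of rate $\bar h_v\rho^{\iota_v}$. Then $\mathbb E_{k-1}\varphi_\rho(P_k^j)$ is the probability that the first clock to ring belongs to the family. Given that it rings at time $T$, the odds of this event are
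$$\frac{\mathbb E_{k-1}[\rho\bar h\iota\, e^{-\tau\rho\bar h}]}{\mathbb E_{k-1}[\bar h(1-\iota)e^{-\tau\bar h}]}\bigg|_{\tau=T}\le\frac{\rho P}{1-P}\,e^{-T(\rho/\Gamma-\Gamma)}\le\frac{P}{1-P}\,\rho e^{-T\rho/(2\Gamma)} .$$
The mean rate of a clock is $\rho P+1-P\le3$, so Jensen's inequality gives $\mathbb P(T>\tau)\ge e^{-3N\tau}$. Therefore
$$\mathbb E_{k-1}\big[\rho e^{-T\rho/(2\Gamma)}\big]\le\frac{\rho}{1+\rho/(6\Gamma N)}=\rho_{k-1}.$$
Since $\varphi_\rho(P)$ is concave and non-decreasing in $\rho$, we get $\mathbb E_{k-1}\varphi_\rho(P_k^j)\le\varphi_{\rho_{k-1}}(P)$. This proves the claim.

If $j$ is alive at time $t$, then $P_t^j\ge1/N$ and $\psi_t=1$. Also $\psi_s\le2\rho_sP_s^j$. Summing over $j$ gives $\mathbb EM_{t,\ell}\le2\rho_s\le12\Gamma N/(\ell+1)$.

If $\rho_s<2\Gamma^2$, then either $N<2\Gamma^2$, or some $k\in(s,t]$ has $2\Gamma^2\le\rho_k<4\Gamma^2$. In both cases monotonicity gives $\mathbb EM_{t,\ell}\le8\Gamma^2$.

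*Lower bound.* Let $\zeta_s=1$ and $\zeta_k=\zeta_{k-1}N^{-1}\sum_{v\in V_k}\bar h_v$. Then $\mathbb E\zeta_k=1$, $\mathbb E\zeta_k^2\le(1+\Gamma/N)^{k-s}$, and
$$\mathbb E_{k-1}(\zeta_kP_k^j)^2\le(\zeta_{k-1}P_{k-1}^j)^2+\Gamma\zeta_{k-1}^2P_{k-1}^j/N .$$
As $\sum_j(P_s^j)^2\le\Gamma/N$, summation gives $\mathbb E\sum_j(\zeta_tP_t^j)^2\le e^{\Gamma(\ell+1)/N}-1$. By the Cauchy–Schwarz inequality,
$$1=\Big(\mathbb E\sum_j\zeta_tP_t^j\Big)^2\le\mathbb EM_{t,\ell}\,\big(e^{\Gamma(\ell+1)/N}-1\big).$$
Conclude with $e^x-1\le2x$ on $[0,1]$ and $M_{t,\ell}\ge1$. $\square$

For the lower bounds we need some standard facts about equal weights. Let $D_{v,\ell}$ be the number of descendants of $v$ after $\ell$ generations, with $D_{v,0}=1$. Below, $C$ denotes absolute constants.

**Lemma 2.** *If all weights equal $1/N$, then*
$$\sum_{\ell=1}^{q}\mathbb P(D_{v,\ell}>0)\ge2\ln q-3,\qquad\mathbb ED_{v,\ell}^4\le C(\ell+1)^3,$$
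*and $\mathbb ED_{v,\ell}^2\ge(\ell+1)/2$ for $\ell<N$.*

*Proof.* Given $D_\ell$, the variable $D_{\ell+1}$ is binomial with parameters $(N,D_\ell/N)$. Its generating function on $[0,1]$ is at most that of a Poisson variable of mean $D_\ell$. Iterating gives $\mathbb P(D_\ell>0)\ge s_\ell$, where $s_0=1$ and $s_{\ell+1}=1-e^{-s_\ell}$.

From $1-e^{-s}\ge se^{-s/2}$ we get $\sum_{\ell<q}s_\ell\ge2\ln(1/s_q)$. From $1/(1-e^{-s})\ge1/s+1/2$ we get $1/s_q\ge q/2$. The first claim follows, since $1+2\ln2<3$.

The conditional factorial moments of $D_{\ell+1}$ are at most the powers of $D_\ell$, and $\mathbb ED_\ell=1$. So the increments of the second, third and fourth moments are at most $1$, $3\mathbb ED_\ell^2+1$ and $6\mathbb ED_\ell^3+7\mathbb ED_\ell^2+1$. This gives the second claim. The third follows from the exact value $\mathbb ED_\ell^2=N(1-(1-1/N)^{\ell+1})$. $\square$

## 4 Infinitesimal Perturbation Analysis along the genealogy

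### 4.1 Online computation of the estimators

For $v\in V_t$, let $A_v=F'$ and $B_v=\nabla F$ at the point $\xi_v=(\theta,x_{p(v)},u_v)$. Let $\gamma_v=G_t'/G_t$ and $\eta_v=\nabla G_t/G_t$ at $x_v$, both row vectors. The augmented particles of [CDM09] satisfy
$$z_v=A_vz_{p(v)}+B_v,\qquad r_v=r_{p(v)}+\gamma_vz_v+\eta_v,\tag{1}$$
with $z=0$ and $r=0$ at the root. One application of (1) takes $q$ sweeps: either $d$ forward sweeps, or $m$ reverse sweeps that reveal $A_v$ and $B_v$.

Let $N\omega_v$ be the number of children of $v$, which can be drawn before $y_{t+1}$ arrives, and put $\bar f_t=\sum_{v\in V_t}\omega_vf(x_v)$. The estimators in Algorithms 2 and 3 of [CDM09] are
$$I_t=\sum_{v\in V_t}\omega_v\big[f'(x_v)z_v+(f(x_v)-\bar f_t)r_v\big],$$
$$\Delta J_t=\sum_{v\in V_t}\Big(w_vr_v-\frac{r_{p(v)}}N\Big)=\sum_{v\in V_t}\Big[\frac{\gamma_vz_v+\eta_v}{N}+\Big(w_v-\frac1N\Big)r_v\Big].$$
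Apart from the term $\sum_v\eta_v/N$, which needs no sweep, both have the form
$$O_t=\sum_{v\in V_t}(\alpha_vz_v+\beta_vr_v),$$
with known row vectors $\alpha_v$ and scalars $\beta_v$.

Such an expression can be passed from a node to its parent with one reverse sweep. Indeed, with $\lambda=a+b\gamma_v$, Equation (1) gives
$$az_v+br_v=(\lambda B_v+b\eta_v)+(\lambda A_v)z_{p(v)}+b\,r_{p(v)}.\tag{2}$$
The coefficients passed up by siblings add, so one sweep per living node suffices. We stop after $K$ generations and use (1) for the few nodes that have lived longer.

---
**Algorithm 2** IPA with delayed derivatives (lag $K\ge1$)

**for** $t=1,2,\dots$ **do**

1. **Filtering:** advance Algorithm 1 and delete the nodes that are no longer alive. Put $s=\max(t-K,0)$.
2. **Forward step:** if $s\ge1$, compute $(z_v,r_v)$ by (1) for the living $v\in V_s$, then discard $V_{s-1}$.
3. **Initialization:** set $O=0$. Set $(a_v,b_v)=(\alpha_v,\beta_v)$ on $V_t$, and $(a_v,b_v)=0$ on the other stored nodes.
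4. **Backward step:** for $k=t,\dots,s+1$ and each living $v\in V_k$, make a reverse sweep with $\lambda=a_v+b_v\gamma_v$. Add $\lambda B_v+b_v\eta_v$ to $O$, and add $(\lambda A_v,b_v)$ to $(a_{p(v)},b_{p(v)})$.
5. RETURN $O+\sum_{v\in V_s\text{ alive}}(a_vz_v+b_vr_v)$.

---

**Proposition 3.** *In every smooth model, Algorithm 2 returns $O_t$ exactly at time $t$. With $K=q$, its expected number of sweeps at any time is at most*
$$N(2\ln q+4)+12\,q\sqrt{N\ln(eN)} .$$
*Under (S), it is also at most $12\Gamma N(\ln q+2)+16\Gamma^2q$.*

*Proof.* The parent of a node treated in Step 2 is the root, or was alive and at lag $K$ at time $t-1$. Its pair $(z,r)$ is therefore available. By (2), the quantity
$$O+\sum_{v\text{ not yet swept}}(a_vz_v+b_vr_v)$$
is constant during Step 4. It equals $O_t$ at the start and the returned value at the end.

The number of sweeps is $\sum_{\ell<K}M_{t,\ell}+qM_{t,K}$. Apply Proposition 1 or 2, together with $\sum_{\ell<q}\frac1{\ell+1}+\frac q{q+1}\le\ln q+2$. $\square$

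**Remark 1 (operations and memory).** Let $c\ge m+d$ bound the cost of a simulation step, a sweep, and an evaluation of $f$ or $G_t$ with its gradient. Suppose a noise is stored in $O(m)$ words. Take $K=d$ and use forward sweeps in Step 2.

A node at lag less than $d$ then costs $O(c)$ operations and $O(m)$ words, and a node at lag $d$ costs $d$ times as much. Pruning is one pass over the stored nodes. So the expected time per step is $O(c\,\mathcal N)$. The expected memory, beyond the workspace of one evaluation or sweep, is $O(m\,\mathcal N)$. Here
$$\mathcal N=N\ln(ed)+d\sqrt{N\ln(eN)}\quad\text{in general},\qquad\mathcal N=N\ln(ed)+d\quad\text{under (S)}.$$
The recursion of [CDM09] corresponds to $\mathcal N=Nd$.

**Remark 2 (recursive estimation).** Suppose generation $t$ uses a parameter $\theta_t$ computed from the earlier outputs. If the last $K+1$ parameters are stored, Algorithm 2 still reproduces (1) exactly. If the $\theta_t$ lie in a finite set $\Theta$, such as a floating-point grid, we may append $\theta_{s+1},\dots,\theta_t$ to the code in the proof of Proposition 1. This multiplies the number of codes by $|\Theta|^\ell$. The first bound of Proposition 3 then holds with $\ln(eN|\Theta|)$ in place of $\ln(eN)$.

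### 4.2 Lower bound for exact procedures

A **procedure** is given the run (tree, noises and states) and the functions $f$ and $G_t$. It makes finitely many adaptively chosen evaluations of $F$ and sweeps, at any points, with unlimited arithmetic and memory. It is **exact** if it returns $O_1,\dots,O_n$ for every smooth model and every run. It need not be online. A randomized procedure must be exact for each value of its seed.

By (2), $O_t$ depends on $B_v$ only through a term $\lambda_{v,t}B_v$. Here $\lambda_{v,t}$ is the vector used at $v$ in Step 4 when $K\ge n$, and it is zero if $v$ is not alive at time $t$. Let $\Lambda_v$ be the matrix with rows $\lambda_{v,t}$, $t\le n$.

**Proposition 4.** *Fix a smooth model and a run with distinct noises. For each node $v\in V_1\cup\dots\cup V_n$, every exact procedure makes at least $\min(\operatorname{rank}\Lambda_v,d)$ sweeps at $\xi_v$.*

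*Proof.* Suppose it makes fewer. Then some $a\in\mathbb R^m$ is annihilated by all the reverse directions used at $\xi_v$, while $\Lambda_va\ne0$. Also, some nonzero $b\in\mathbb R^d$ is orthogonal to all the forward directions $\dot\theta$ used there.

Take a smooth function $\chi$ equal to $1$ near $\xi_v$, and equal to $0$ near the finitely many other points used by the run or the procedure. Set
$$\hat F(\vartheta,x,u)=F(\vartheta,x,u)+\chi(\vartheta,x,u)\,ab^\top(\vartheta-\theta).$$
This model has the same run and gives the same answer to every query. The procedure therefore returns the same outputs. But $B_v$ has changed by $ab^\top$, and no other local derivative has changed. The correct outputs thus differ by $\Lambda_vab^\top\ne0$, a contradiction. $\square$

**Remark 3 (optimality run by run).** Let $L_v$ be the number of times $t\le n$ at which $v$ is alive. With $K=q$, Algorithm 2 makes at most $2\min(L_v,q)$ sweeps at $v$.

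Consider $(\Delta J_t)$, and fix the tree and the weights. The entries of $\Lambda_v$ are polynomials in the local derivatives $A$ and $\gamma$. Give every node $\gamma=e_1^\top$ and $A=\sum_{i<m}e_ie_{i+1}^\top$. The row at lag $\ell<\min(L_v,m)$ is then a combination of $e_1^\top,\dots,e_{\ell+1}^\top$. Its last coefficient is the total weight of the descendants of $v$ at that lag, which is positive.

A suitable minor is therefore a nonzero polynomial. So $\operatorname{rank}\Lambda_v=\min(L_v,m)$ for all $v$, outside a Lebesgue-null set of local derivatives. On every such run with distinct noises, Algorithm 2 uses **at most twice as many sweeps as any exact procedure**.

Moreover, $\sum_v\min(L_v,q)=\sum_{t\le n}\sum_{\ell<q}M_{t,\ell}$. If (S) holds, $n\ge2q$, and almost every run is of this kind, Proposition 2 shows that the optimal expected cost per step is of exact order $N\ln(eq)+q$.

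## 5 Examples

The results of this section are analytical, and no simulations are reported.

**Autoregressive and stochastic volatility models.** Consider $m$-dimensional versions of the two test models of [CDM09], with unknown dense coefficient matrices. Both $d$ and $c$ are of order $m^2$. Condition (S) fails because the likelihoods are not bounded below, but Proposition 1 applies. Per step, the filter costs $O(Nm^2)$ and the direct recursion (1) costs $O(Nm^4)$. By Remark 1, Algorithm 2 costs on average
$$O\big(Nm^2\ln(em)+m^4\sqrt{N\ln(eN)}\big).$$

**Moving average model.** The following model is a worst case. Let
$$X_0=0,\qquad X_t=\Phi X_{t-1}+U_t\theta,\qquad Y_t\sim\mathcal N(e_1^\top X_t,1),\qquad\Phi=\sum_{i=1}^{q-1}\frac{i}{i+1}e_ie_{i+1}^\top,\tag{3}$$
where $U_t$ is a standard Gaussian $m\times d$ matrix. Take $f(x)=e_1^\top x$, $y_t=1$ and $\theta=0$.

All states vanish and all weights are equal. We have $B_v=u_v$, $\gamma_v=e_1^\top$, $\eta_v=0$ and $\beta_v=0$. For the outputs $\Delta J_t$ and a node $v\in V_s$,
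$$\lambda_{v,s+\ell}=\frac{D_{v,\ell}}{N(\ell+1)}\,e_{\ell+1}^\top\quad\text{for }\ell<q,\tag{4}$$
and later rows vanish. For the outputs $I_t$, replace $D_{v,\ell}$ by $D_{v,\ell+1}$.

### 5.1 The constant 2 is optimal

**Proposition 5.** *In model (3), for all $N$ and $n\ge q$, every exact procedure for $(I_t)_{t\le n}$ or $(\Delta J_t)_{t\le n}$ makes on average at least $(n-q)N(2\ln q-3)$ sweeps.*

*Proof.* The noises are almost surely distinct. By (4), each node of the first $n-q$ generations satisfies
$$\sum_{\ell=1}^q\mathbf 1\{D_{v,\ell}>0\}\le\operatorname{rank}\Lambda_v\le q\le d$$
for both kinds of output. Apply Proposition 4 and Lemma 2. $\square$

As $n,N\to\infty$, the best worst-case number of sweeps per particle and step thus lies between $2\ln q-3$ and $2\ln q+4$.

The resampling scheme matters. With stratified resampling, every particle of model (3) has exactly one child, and the same proof gives the lower bound $(n-q)Nq$.

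### 5.2 Approximation does not remove the logarithm

Suppose now that the noise matrices are generated inside the simulator, so that they can be replayed but not read. A procedure knows model (3) and the tree, but learns about $u_v$ only through sweeps. An evaluation of $F$ counts as a forward sweep.

**Proposition 6.** *In this setting, let $N\ge q$ and $n\ge2q$. If a possibly randomized procedure makes on average at most $\sigma nN$ sweeps, its outputs $\hat O_t$ satisfy*
$$\mathbb E\sum_{t\le n}|\hat O_t-\Delta J_t|^2\ge\Big(1-C\sqrt{\frac{\sigma}{\ln(eq)}}\Big)\,\mathbb E\sum_{t\le n}|\Delta J_t|^2 .$$

So with $o(\ln q)$ sweeps per particle and step, a procedure does asymptotically no better than returning zero.

*Proof.* The $B_v$ are independent standard Gaussian matrices, independent of the tree, and the stacked outputs are $\sum_v\Lambda_vB_v$. With $Q_v=\Lambda_v^\top\Lambda_v$, this gives
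$$\mathbb E\sum_t|\Delta J_t|^2=d\,\mathbb E\sum_v\operatorname{tr}Q_v .$$

Let $k_v$ be the number of sweeps that use $u_v$. Let $\Pi_v$ and $\Pi_v'$ project onto the orthogonal complements of their reverse directions and of their forward directions $\dot\theta$, respectively.

Condition on the tree and the seed. Each answer is an affine function of one $B_v$, with coefficients determined by earlier answers. By successive Gaussian conditioning, the $B_v$ remain independent given all the answers. Their centered parts are distributed as $\Pi_v\tilde B_v\Pi_v'$, with $\tilde B_v$ standard Gaussian. The conditional squared error is at least the conditional variance, which is $\sum_v\operatorname{tr}(Q_v\Pi_v)\operatorname{tr}\Pi_v'$.

Since $Q_v$ has rank at most $d$, we have, in the Frobenius norm,
$$\operatorname{tr}Q_v-\sqrt{k_v}\,\|Q_v\|\le\operatorname{tr}(Q_v\Pi_v)\le\operatorname{tr}Q_v\le\sqrt d\,\|Q_v\| .$$
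Also $\operatorname{tr}\Pi_v'\ge d-\min(k_v,d)\ge d-\sqrt{k_vd}$. Each term of the variance is therefore at least $d(\operatorname{tr}Q_v-2\sqrt{k_v}\|Q_v\|)$. By the Cauchy–Schwarz inequality, the relative squared error is at least
$$1-\frac{2\big(\sigma nN\;\mathbb E\sum_v\|Q_v\|^2\big)^{1/2}}{\mathbb E\sum_v\operatorname{tr}Q_v}.$$

Put $H_q=\sum_{\ell<q}1/(\ell+1)$. By (4), $Q_v$ is diagonal, and Lemma 2 gives
$$\mathbb E\sum_v\operatorname{tr}Q_v\ge\frac{nH_q}{4N},\qquad\mathbb E\sum_v\|Q_v\|^2\le\frac{CnH_q}{N^3}.$$
The result follows because $H_q\ge\frac12\ln(eq)$. $\square$

## 6 Conclusions

With multinomial resampling and many particles, the online IPA estimators cost $2\ln\min(m,d)+O(1)$ sweeps per particle and step in the worst case. The upper bound needs no stability assumption, because resampling forces the recent genealogy to shrink in every model.

The estimators themselves are unchanged, and so is their variance. The lower bounds concern reproducing these estimators, and do not exclude cheaper estimators of the same gradients. We do not know whether the remainder $\sqrt{N\ln(eN)}$ in Proposition 1 can be reduced without a stability condition.

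## References

[Add19] L. Addario-Berry. Most trees are short and fat. *Probability Theory and Related Fields*, 173:1–26, 2019.

[Agr74] A. Agresti. Bounds on the extinction time distribution of a branching process. *Advances in Applied Probability*, 6:322–335, 1974.

[CDM09] P.-A. Coquelin, R. Deguest, and R. Munos. Sensitivity analysis in HMMs with application to likelihood maximization. In *Neural Information Processing Systems*, 2009.

[GW08] A. Griewank and A. Walther. *Evaluating Derivatives*. SIAM, second edition, 2008.

[JMR15] P. E. Jacob, L. M. Murray, and S. Rubenthaler. Path storage in the particle filter. *Statistics and Computing*, 25:487–496, 2015.

[KJJS24] J. Koskela, P. A. Jenkins, A. M. Johansen, and D. Spanò. Genealogical processes of non-neutral population models under rapid mutation. arXiv:2406.16465.

[KMRS88] A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator. Competitive snoopy caching. *Algorithmica*, 3:79–119, 1988.

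[LCL23] J. Li, X. Chen, and Y. Li. Learning differentiable particle filter on the fly. arXiv:2312.05955.

[LW86] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[OW17] J. Olsson and J. Westerborn Alenlöv. Particle-based, online estimation of tangent filters with application to parameter estimation in nonlinear state-space models. arXiv:1712.08466.

[PDS11] G. Poyiadjis, A. Doucet, and S. S. Singh. Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika*, 98:65–80, 2011.

[Sch92] J. Schmidhuber. A fixed size storage $O(n^3)$ time complexity learning algorithm for fully recurrent continually running networks. *Neural Computation*, 4:243–248, 1992.

[SW21] A. Ścibior and F. Wood. Differentiable particle filtering without modifying the forward pass. arXiv:2106.10314.

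[TAH+24] K. Tan, A. J. Abkemeier, K. He, G. Hooker, and E. L. Ionides. Automatic differentiation for inference on partially observed Markov process models. arXiv:2407.03085.

[TO18] C. Tallec and Y. Ollivier. Unbiased online recurrent optimization. In *International Conference on Learning Representations*, 2018.

[WZ89] R. J. Williams and D. Zipser. A learning algorithm for continually running fully recurrent neural networks. *Neural Computation*, 1:270–280, 1989.
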